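\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmax}{m_{\max}}
\newcommand{\mmin}{m_{\min}}

\title{The exact price of conformalizing least squares\\ with many attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares prediction interval is valid for any fixed design, provided the noise is Gaussian. An interval that is valid for every distribution of the noise may have to be wider, even when the noise happens to be Gaussian. In this paper we find the exact asymptotic widening factor. It is the value of a moment problem, and the moments that enter the problem are selected by the power sums of the entries of the residual projection. For a typical design with $n^{\gamma}$ residual degrees of freedom and a central test object, the factor is a step function of $\gamma$ that can jump only at $3/4,5/6,7/8,\ldots$\,. It descends from Chebyshev's bound to the Gaussian one, and a single predictor attains every step. We also characterize the designs for which the Gaussian assumption can be tested consistently.
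\end{abstract}

\section{Introduction}

This paper asks by how much the least squares prediction interval has to be widened when the Gaussian assumption is dropped. The form of the question comes from Burnaev and Vovk \cite{BV}. They keep the residuals of a Gaussian procedure, replace its Gaussian calibration by two-sided ranks, and measure the cost by the displacement of the end-points under the Gaussian model. The cost is then governed by how well the residuals reproduce the distribution of the noise. For IID observations and a fixed number $p$ of attributes it is $O(n^{-1/2})$.

We carry this question over to a setting that they do not consider. We trust the linear model, but the objects are arbitrary, $p$ may be almost as large as $n$, and coverage is required for the given objects, including the test object. Each residual is now a mixture of many noise variables, and so looks more Gaussian than the noise does. This effect is known as supernormality (see, e.g., \cite{Weisberg}). We determine which features of the noise survive it and what the loss of the others costs.

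Section~\ref{sec:LS} recalls the Gaussian prediction interval, and Section~\ref{sec:CLS} defines a conformalized version that is valid for exchangeable noise. The main results are stated in Section~\ref{sec:results}. Roughly, if $M$ is the projection that produces the residuals, the $k$th cumulant of the noise can be checked against its Gaussian value when $\sum_{i,j}M_{ij}^k$ is large, and it cannot when this sum is bounded. A valid predictor must allow for every distribution that passes all the available checks, and it need not allow for any other. At the $5\%$ level the familiar multiplier $1.96$ thus turns into $4.47$, $2.68$, $2.55,\ldots$, depending on the design. Section~\ref{sec:details} studies the statistics used by our predictor, and Section~\ref{sec:proofs} contains the proofs of the main results.

Earlier work on finite-sample inference for fixed designs and exchangeable noise concentrates on testing one coefficient. The test of Lei and Bickel \cite{LB} at level $\epsilon$ needs $n/p\ge1/\epsilon-1$, and that of Wen, Wang, and Wang \cite{WWW} needs $p<n/2$. Guan's test \cite{Guan} has level $2\epsilon$, and Li, Zhou, and Zhang \cite{LZZ} show that the factor 2 is sharp for its group version. Such tests can be inverted to give prediction sets, but they do not tell us how narrow a valid set can be. Of the four models of conformal regression in \cite{VNG}, the only one that allows arbitrary objects has Gaussian noise. The bootstrap intervals of \cite{ZP} are valid asymptotically for fixed $p$. The leave-one-out intervals of \cite{SL} allow large $p$, but their coverage is averaged over a random test object. The distortion of the residuals for large $p$ is studied in \cite{Mammen,EKP}. We have not found in this literature either the optimal width or a necessary and sufficient condition for testing normality.

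\section{Least squares prediction intervals}
\label{sec:LS}

The \emph{objects} $x_1,\ldots,x_n\in\R^p$ are fixed, and the first attribute of each is $1$. Their \emph{labels} are
\[
  y_i=w\cdot x_i+\xi_i,
\]
where $w\in\R^p$ is unknown and $\xi=(\xi_1,\ldots,\xi_n)'$ is random noise. We observe $Y:=(y_1,\ldots,y_{n-1})'$ and predict $y_n$. The matrix $X$ with rows $x_1',\ldots,x_{n-1}'$ has rank $p$, and $d:=n-1-p\ge1$.

Put $\hat w:=(X'X)^{-1}X'Y$, $\hat y_n:=\hat w\cdot x_n$, and, as in \cite{BV}, $g_i:=x_i'(X'X)^{-1}x_n$. The normalized prediction error does not depend on $w$:
\[
  T:=\frac{y_n-\hat y_n}{\sqrt{1+g_n}}=a\cdot\xi,
  \qquad
  a:=\frac{(-g_1,\ldots,-g_{n-1},1)'}{\sqrt{1+g_n}}.
\]
Since $\sum_{i<n}g_i^2=g_n$ and $\sum_{i<n}g_i=1$, we have $\|a\|=1$ and $a\cdot\one=0$, where $\one$ is the vector of ones. Write
\[
  J(c):=\left[\hat y_n-c\sqrt{1+g_n},\ \hat y_n+c\sqrt{1+g_n}\right].
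\]
For IID $N(0,\sigma^2)$ noise the standard interval at significance level $\epsilon\in(0,1)$ is $J(\sigma z_{\epsilon/2})$, where $z_{\epsilon/2}$ is the upper $\epsilon/2$-quantile of $\Phi:=N(0,1)$.

The vector of residuals is
\[
  r:=MY=M(\xi_1,\ldots,\xi_{n-1})',\qquad M:=I-X(X'X)^{-1}X'.
\]
Here $M$ is an orthogonal projection of rank $d$ with $M\one=0$. Its diagonal entries $m_i:=M_{ii}$ are one minus the leverages; the largest and the smallest of them are $\mmax$ and $\mmin$. Let $\circ$ be the entrywise product, let $M^{\circ k}$ be the entrywise power (with $M^{\circ0}:=\one\one'$), and set
\[
  b^{(k)}:=M^{\circ k}\one,
  \qquad
  \Delta_k:=\one'M^{\circ k}\one=\sum_{i,j}M_{ij}^k.
\]
By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Such products are therefore monotone in each factor for the semidefinite order $\preceq$. In particular,
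\begin{equation}\label{eq:Schur}
  0\preceq M^{\circ k}\preceq M^{\circ(k-1)}\circ I\preceq\mmax^{k-1}I.
\end{equation}
So $\Delta_k\ge0$, and $\Delta_k=0$ implies $b^{(k)}=0$. We have $d=\Delta_2\ge\Delta_4\ge\cdots$ and, since $\sum_jM_{ij}^2=m_i$,
\begin{equation}\label{eq:sandwich}
  \sum_i m_i^k\le\Delta_k\le\sum_i m_i^{k/2}\qquad\text{for even $k$}.
\end{equation}

\section{Conformalized least squares}
\label{sec:CLS}

We first define statistics $S_1,S_2,\ldots$ of the residuals. The first one looks for outliers:
\[
  S_1:=\max_{i:\,m_i>0}|r_i|/\sqrt{m_i}.
\]
The others estimate the cumulants $\kappa_k$ of the noise. Define polynomials $P_k$ by the formal expansion
\[
  \exp\Bigl(tx-\sum_{j\ge2}\lambda_j\frac{t^j}{j!}\Bigr)
  =\sum_{k\ge0}P_k(x;\lambda_2,\ldots,\lambda_k)\frac{t^k}{k!},
\]
and define $S_2,S_3,\ldots$ successively by
\begin{equation}\label{eq:S}
  \sum_{i=1}^{n-1}P_k\bigl(r_i;S_2b_i^{(2)},\ldots,S_kb_i^{(k)}\bigr)=0.
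\end{equation}
This equation is linear in $S_k$, with coefficient $-\Delta_k$; if $\Delta_k=0$, we set $S_k:=0$ instead. For example, $S_2=\|r\|^2/d$. Each $S_k$ is positively homogeneous of degree $k$ in $r$.

A \emph{bag} $\beta$ is a multiset of $n$ real numbers. Its moments $\mu_k(\beta)$ and cumulants $\kappa_k(\beta)$ are those of its empirical distribution. Under $\Prob_\beta$ the noise $\xi$ is a uniformly random ordering of $\beta$. Let $s_k$ be the observed value of $S_k$ and let $\rho:=\epsilon/\ln n$. We call $\beta$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
  \Prob_\beta(S_k\ge s_k)\wedge\Prob_\beta(S_k\le s_k)>2^{-k-1}\rho,
  \qquad k=1,\ldots,n.
\end{equation}
\emph{Conformalized least squares} (CLS) outputs $J(R)$, where
\begin{align*}
  Q(\beta)&:=\min\{c\ge0\mid\Prob_\beta(|T|>c)\le\epsilon-\rho\},\\
  R&:=\sup\{Q(\beta)\mid\beta\text{ is plausible}\},
\end{align*}
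and $\sup\emptyset:=0$. All these conditions are semialgebraic, so $R$ is a measurable function of $r$.

\begin{remark}
The left-hand side of \eqref{eq:plausible} is the two-sided rank of \cite{BV}, taken among the orderings of a bag. A postulated label does not determine the noise, and so we postulate the whole bag. For this reason CLS is not a conformal predictor in the narrow sense. Maximizing over a confidence set is the device of Berger and Boos \cite{BB}. Estimates of cumulants from residuals, normalized by the sums $\Delta_k$, go back to Anscombe \cite{Anscombe} and to McCullagh and Pregibon \cite{MP}.
\end{remark}

\begin{proposition}\label{prop:valid}
For all objects, all $w$, and every exchangeable distribution of $\xi$, we have $\Prob(y_n\in J(R))\ge1-\epsilon$.
\end{proposition}

\begin{proof}
Given its bag $\beta$, the noise is distributed according to $\Prob_\beta$. The $k$th condition in \eqref{eq:plausible} fails for this bag with probability at most $2^{-k}\rho$. If CLS makes an error, then either $\beta$ is implausible or $|T|>Q(\beta)$. These events have probabilities at most $\rho$ and $\epsilon-\rho$.
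\end{proof}

\section{Main results}
\label{sec:results}

Fix $\epsilon$ and let $n\to\infty$; the objects and $p$ may depend on $n$. Put
\[
  L:=\frac{\mmax}{\mmin}\ln n.
\]
We say that $k\ge2$ is \emph{visible} if $\Delta_k/L^C\to\infty$ for every constant $C$, and that it is \emph{invisible} if $\Delta_k=O(1)$. Our assumptions are as follows.
\begin{description}
\item[(A1)] The number $2$ is visible. Let $l:=\sup\{j\mid 2j\text{ is visible}\}$. If $l<\infty$, then $2l+2$ is invisible, and each odd $k$ with $3\le k<2l$ is either visible or invisible.
\item[(A2)] The coordinates of $a$, listed in decreasing order of absolute value, converge to $\alpha_1,\alpha_2,\ldots$\,. Let $\alpha_0:=(1-\sum_{j\ge1}\alpha_j^2)^{1/2}$.
\item[(A3)] If $l=1$, then $\alpha_0=0$.
\end{description}
When the $m_i$ are of the same order and $d\to\infty$, (A1) excludes, up to passing to a subsequence, only the sums $\Delta_k$ that diverge at most polylogarithmically. Assumption (A2) always holds along a subsequence. Both (A2) and (A3) hold if $g_n\to0$.

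For a distribution $F$ with mean zero and finite variance put
\[
  T_F:=\alpha_0Z+\sum_{j\ge1}\alpha_j\eta_j,
\]
where $Z\sim\Phi$ and $\eta_j\sim F$ are all independent. If $l=\infty$, let $\mathcal F:=\{\Phi\}$. Otherwise let $\mathcal F$ consist of all $F$ with mean zero and finite moment of order $2l$ such that
\[
  \kappa_k(F)=\kappa_k(\Phi)\ \text{ for all visible $k<2l$},
  \qquad
  \kappa_{2l}(F)\le\kappa_{2l}(\Phi).
\]
Finally, set
\begin{equation}\label{eq:c}
  c^*(\epsilon):=\sup\{c\mid\Prob(|T_F|>c)>\epsilon\text{ for some }F\in\mathcal F\}.
\end{equation}

A predictor with prediction sets $\Gamma$ \emph{attains} the multiplier $c$ if, for every $\sigma>0$ and IID $N(0,\sigma^2)$ noise, $\Prob(\Gamma\subseteq J(c\sigma))\to1$ uniformly in $w$.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] CLS attains every $c>c^*(\epsilon-)$.
\item[(b)] No predictor, even a randomized one, whose coverage probability is at least $1-\epsilon$ for all $w$ and all IID noise attains any $c<c^*(\epsilon)$.
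\item[(c)] If $l=\infty$, then $c^*(\epsilon)=z_{\epsilon/2}$. If $l<\infty$ and $\alpha_1\ne0$, then $c^*(\epsilon)>z_{\epsilon/2}$.
\end{enumerate}
\end{theorem}

The function $c^*$ is monotone, so the left limit $c^*(\epsilon-)$ equals $c^*(\epsilon)$ for all but countably many $\epsilon$. Thus $c^*(\epsilon)/z_{\epsilon/2}$ is the exact price of validity, and it is the same for IID and for exchangeable noise. The proof of (b) uses only noise with mean zero, variance one, a smooth density, and sub-Gaussian tails. Knowing $\sigma$ or excluding heavy tails would therefore not lower the price.

Let us compute the price for a typical design. Draw the non-constant attributes of the training objects independently from $\Phi$ and then fix them. Let $d=n^{\gamma+o(1)}$ with $\gamma\in(0,1)$. Almost surely, $2$ is visible, and $k\ge3$ is visible if $\gamma>1-1/k$ and invisible if $\gamma<1-1/k$ (see Appendix~\ref{app:examples}). Take a test object with $g_n\to0$, such as the mean of the training objects. Then $T_F\sim F$, and \eqref{eq:c} is a classical Chebyshev--Markov problem \cite{KS}. We obtain the following staircase.
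\begin{center}
\begin{tabular}{cccc}
\hline
$\gamma$ & $l$ & $c^*(\epsilon)$ for $\epsilon<1/3$ & $c^*(0.05)$\\
\hline
$(0,3/4)$ & $1$ & $\epsilon^{-1/2}$ & $4.47$\\
$(3/4,5/6)$ & $2$ & $\bigl(1+\sqrt{2(1-\epsilon)/\epsilon}\,\bigr)^{1/2}$ & $2.68$\\
$(5/6,7/8)$ & $3$ & given by \eqref{eq:c} & $2.55$\\
$\vdots$ & $\vdots$ & $\vdots$ & $\vdots$\\
$1$ & $\infty$ & $z_{\epsilon/2}$ & $1.96$\\
\hline
\end{tabular}
\end{center}
With $n^{0.74}$ residual degrees of freedom, for instance, the multiplier given by Chebyshev's inequality cannot be improved.

The price is not determined by $n$, $p$, and the leverages. Split the training sequence into $d$ blocks of even size $N$, and let the only constraint on the mean labels be that their alternating sum over each block vanishes. (This is the additive two-way model whose observed cells form disjoint cycles.) Then $M_{ij}=(-1)^{i+j}/N$ within blocks, so $\Delta_k=dN^{2-k}$ for even $k$ and $\Delta_k=0$ for odd $k$. The thresholds move to $\gamma=2/3,4/5,6/7,\ldots$, and no odd $k$ is visible.

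The next statement does not need (A1)--(A3).

\begin{corollary}\label{cor:threshold}
Let $\mmax/\mmin=n^{o(1)}$ and $g_n=O(1)$. There is a predictor that is valid for all IID noise and attains every $c>z_{\epsilon/2}$ if and only if $d=n^{1-o(1)}$. In that case CLS is such a predictor.
\end{corollary}

Our second theorem holds for every sequence of designs as in Section~\ref{sec:LS}. For IID noise, call a sequence of tests based on $Y$ a \emph{consistent test of normality} if, uniformly in $w$, its rejection probability tends to $0$ for each $N(0,\sigma^2)$ with $\sigma>0$, and tends to $1$ for each non-degenerate non-Gaussian distribution with all moments finite.

\begin{theorem}\label{thm:test}
A consistent test of normality exists if and only if $\sum_im_i^k\to\infty$ for every positive integer $k$.
\end{theorem}

\section{Further details of CLS}
\label{sec:details}

In \cite{BV} the residuals are related to the noise by a Bahadur representation. Here this role is played by Lemma~\ref{lem:accuracy}, according to which $S_k$ estimates $\kappa_k$ with accuracy $\Delta_k^{-1/2}$. In this section all probabilities and expectations refer to $\Prob_\beta$ for a fixed bag $\beta$ with mean $0$ and variance $1$, and $\kappa_j:=\kappa_j(\beta)$. A constant $C_k$ depends only on its index and may change from line to line.

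\begin{lemma}\label{lem:sampling}
Let the functions $f_1,\ldots,f_q$ have mean zero over $\beta$. For any real numbers $c(j)$, indexed by the $q$-tuples $j=(j_1,\ldots,j_q)$ of distinct indices,
\[
  \Expect\Bigl(\sum_jc(j)\prod_{t=1}^qf_t(\xi_{j_t})\Bigr)^2
  \le C_q\sum_jc(j)^2\prod_{t=1}^q\Expect f_t(\xi_1)^2.
\]
\end{lemma}

\begin{proof}
We may assume $\Expect f_t(\xi_1)^2=1$. Put $K(j,j'):=\Expect\prod_tf_t(\xi_{j_t})f_t(\xi_{j'_t})$, and suppose that $j$ and $j'$ together contain $q+u$ different indices. Then $K(j,j')$ is a sum over the injective assignments of elements of $\beta$ to these indices, divided by the number of such assignments. This number is at least $n^{q+u}/C_q$.

By inclusion--exclusion, the sum is a linear combination, with coefficients bounded by $C_q$, of sums over the assignments that are constant on the blocks of a partition of the indices. Each of the latter sums factorizes over the blocks. A block carrying exactly one of the $2q$ functions contributes $0$. A block carrying $h\ge2$ of them contributes at most the product of their $\ell_2$ norms, $n^{h/2}$, in absolute value. Hence $|K(j,j')|\le C_qn^{q}/n^{q+u}=C_qn^{-u}$.

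For given $j$ and $u$ there are at most $C_qn^u$ tuples $j'$. So the absolute row sums of the symmetric matrix $K$ are at most $C_q$, and the same is true of its operator norm.
\end{proof}

For $\omega\in\R^{n-1}$ define
\[
  U_k(\omega):=\sum_i\omega_iP_k\bigl(r_i;\kappa_2b_i^{(2)},\ldots,\kappa_kb_i^{(k)}\bigr).
\]
In the next two lemmas $B\ge1$ is a number such that
\begin{equation}\label{eq:B}
  \mmax^{h-1}\mu_{2h}(\beta)\le B^{2h},\qquad h=1,\ldots,k.
\end{equation}
This condition holds, in particular, if all elements of $\beta$ are at most $B/\sqrt{\mmax}$ in absolute value.

\begin{lemma}\label{lem:U}
Under \eqref{eq:B}, $\Expect U_k(\omega)^2\le C_kB^{2k}\,\omega'M^{\circ k}\omega$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Let $A_h(x):=P_h(x;\kappa_2,\ldots,\kappa_h)$, so that $\sum_hA_h(x)t^h/h!=e^{tx}/\Expect e^{t\xi_1}$. Then $A_0=1$, and $\Expect A_h(\xi_1)=0$ for $h\ge1$. Each term of $A_h$ is a multiple of a power of $x$ times a product of moments, of total order $h$. So Lyapunov's inequality gives $\Expect A_h(\xi_1)^2\le C_h\mu_{2h}(\beta)$. We have
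\begin{equation}\label{eq:gen}
  \exp\Bigl(tr_i-\sum_{h\ge2}\kappa_hb_i^{(h)}\frac{t^h}{h!}\Bigr)
  =\prod_j\sum_{h\ge0}A_h(\xi_j)\frac{(tM_{ij})^h}{h!}.
\end{equation}
Therefore $U_k(\omega)$ is a linear combination, with universal coefficients, of the sums
\[
  \sum_{j_1,\ldots,j_q\text{ distinct}}c(j)\prod_tA_{h_t}(\xi_{j_t}),
  \qquad
  c(j):=\sum_i\omega_i\prod_tM_{ij_t}^{h_t},
\]
where $h_t\ge1$ and $h_1+\cdots+h_q=k$. By \eqref{eq:Schur}, the matrix square of $M^{\circ h}$ satisfies $(M^{\circ h})^2\preceq\mmax^{h-1}M^{\circ h}$. Summing over all tuples $j$, distinct or not, we get
\[
  \sum_jc(j)^2
  =\omega'\bigl[(M^{\circ h_1})^2\circ\cdots\circ(M^{\circ h_q})^2\bigr]\omega
  \le\omega'M^{\circ k}\omega\prod_t\mmax^{h_t-1}.
\]
Now apply Lemma~\ref{lem:sampling} and \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Under \eqref{eq:B}, for $k\ge2$ and $u\ge1$,
\[
  \Prob\Bigl(\sqrt{\Delta_k}\,|S_k-\kappa_k|>C_k(Bu)^k\Bigr)\le C_ku^{-2}.
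\]
\end{lemma}

\begin{proof}
We use induction on $k$ and may assume $\Delta_k>0$. Put $D_j:=\sqrt{\Delta_j}(S_j-\kappa_j)$ and $e^{(j)}:=b^{(j)}/\sqrt{\Delta_j}$, with $e^{(j)}:=0$ if $\Delta_j=0$. The generating function of the polynomials in \eqref{eq:S} is \eqref{eq:gen} multiplied by $\exp(-\sum_{j\ge2}D_je^{(j)}_it^j/j!)$. So \eqref{eq:S} expresses $\sqrt{\Delta_k}D_k$ as a linear combination, with universal coefficients, of the terms
\begin{equation}\label{eq:terms}
  D_{j_1}\cdots D_{j_q}\,U_h(\omega),
  \qquad
  \omega:=e^{(j_1)}\circ\cdots\circ e^{(j_q)},
\end{equation}
where $q\ge0$, $h\ge0$, $2\le j_t<k$, and $h+\sum_tj_t=k$. (For $q=0$ we take $\omega:=\one$.)

The Cauchy--Schwarz inequality for the form $M^{\circ j}$ gives $e^{(j)}e^{(j)\prime}\preceq M^{\circ j}$. Hence
\[
  \omega'M^{\circ h}\omega
  =\one'\bigl[e^{(j_1)}e^{(j_1)\prime}\circ\cdots\circ e^{(j_q)}e^{(j_q)\prime}\circ M^{\circ h}\bigr]\one
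  \le\one'M^{\circ k}\one=\Delta_k.
\]
By Lemma~\ref{lem:U} and Markov's inequality, $|U_h(\omega)|\le(Bu)^h\sqrt{\Delta_k}$ outside an event of probability $C_ku^{-2}$; for $h=0$ this bound always holds. Together with the inductive assumption, this bounds every term \eqref{eq:terms} by $C_k(Bu)^k\sqrt{\Delta_k}$ outside an event of probability $C_ku^{-2}$.
\end{proof}

\begin{corollary}\label{cor:consistent}
Let the noise be IID with a non-degenerate distribution $F$ that has all moments finite. If $k\ge2$ and $\Delta_k\to\infty$, then $S_k\to\kappa_k(F)$ in probability.
\end{corollary}

\begin{proof}
Condition on the bag of the noise and standardize it; centring does not change $r$. The moments of the bag converge by the law of large numbers. Since $\mmax\le1$, condition \eqref{eq:B} holds for some constant $B$ with probability tending to one, and Lemma~\ref{lem:accuracy} applies.
\end{proof}

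\section{Proofs of the main results}
\label{sec:proofs}

We prove the upper bound first and the lower bound second. By homogeneity we can take $\sigma=1$.

\subsection*{Plausible bags}

Nothing is assumed about the tails of a bag. The statistic $S_1$ removes the bags to which Lemma~\ref{lem:accuracy} cannot be usefully applied.

\begin{lemma}\label{lem:plausible}
Suppose that $2$ is visible and that the observed values satisfy $s_1\le\ln n$ and $s_k\to\kappa_k(\Phi)$ for all visible $k$. Then every sequence of plausible bags satisfies $\kappa_k(\beta)\to\kappa_k(\Phi)$ for all visible $k$.
\end{lemma}

\begin{proof}
We may assume that $\beta$ has mean zero. Let $\nu^2$ be its variance. The covariance matrix of $\xi$ under $\Prob_\beta$ is $\frac{n}{n-1}\nu^2(I-\one\one'/n)$, so $\Expect_\beta S_2=\frac{n}{n-1}\nu^2$. For large $n$, Markov's inequality and \eqref{eq:plausible} give $\rho/8\le3\nu^2$. Thus $1/\nu=O(\sqrt{\ln n})$.

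Fix an element $\beta^*$ of $\beta$ with the largest absolute value; by symmetry, let $\beta^*>0$. It occupies position $n$ with probability $1/n$. Given that it occupies a position $i<n$, the other elements are ordered at random and have mean $-\beta^*/(n-1)$. Since $\sum_{j\ne i}M_{ij}=-m_i$, the conditional mean of $r_i$ is at least $m_i\beta^*$. Its conditional variance is at most $\frac{n}{n-2}\nu^2\sum_jM_{ij}^2\le3\nu^2m_i$. By Chebyshev's inequality,
\[
  \Prob_\beta\bigl(S_1\le\sqrt{\mmin}\,\beta^*-\nu\ln n\bigr)\le\frac1n+\frac3{\ln^2n}=o(\rho).
\]
So plausibility implies $\sqrt{\mmin}\,\beta^*\le s_1+\nu\ln n$, and hence $\sqrt{\mmax}\,\beta^*/\nu\le L^2$ for large $n$.

Apply Lemma~\ref{lem:accuracy} to $\beta/\nu$ with $B:=L^2$ and $u:=\ln n$. The exceptional probability is again $o(\rho)$. So for each visible $k$ and large $n$, \eqref{eq:plausible} implies
\[
  |s_k-\kappa_k(\beta)|\le C_k\nu^kL^{3k}\Delta_k^{-1/2}=o(\nu^k).
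\]
The case $k=2$ gives $\nu\to1$, and the lemma follows.
\end{proof}

\subsection*{The limit of the prediction error}

\begin{lemma}\label{lem:limit}
Assume (A2). Let distributions $F_n$ with mean zero and variances tending to $1$ converge weakly to $F$. Suppose that their fourth moments are bounded or that $\alpha_0=0$. Then $a\cdot\xi$ converges in law to $T_F$, both when $\xi$ is IID from $F_n$ and when $\xi$ is a random ordering of a bag with empirical distribution $F_n$.
\end{lemma}

\begin{proof}
Reorder the coordinates as in (A2). In both cases any fixed number $N$ of the $\xi_j$ converge jointly to independent variables with distribution $F$. Also, the second moment of a partial sum of $\sum_ja_j\xi_j$ is eventually at most twice the corresponding sum of $a_j^2$. Letting $N\to\infty$ settles the case $\alpha_0=0$.

Suppose that the fourth moments are bounded and that $\xi$ is IID. Choose $N_n\to\infty$ so slowly that $\sum_{j\le N_n}(a_j-\alpha_j)^2\to0$. By the same argument, $\sum_{j\le N_n}a_j\xi_j$ converges in law to $\sum_j\alpha_j\eta_j$. The remaining coefficients are at most $N_n^{-1/2}$ in absolute value, and the sum of their squares tends to $\alpha_0^2$. Lyapunov's central limit theorem gives the independent term $\alpha_0Z$.

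For a bag we use H\'ajek's coupling \cite{Hajek}. Let $\theta_1,\ldots,\theta_n$ be independent and uniform on $[0,1]$, with ranks $\pi_1,\ldots,\pi_n$. Put $\xi_j:=F_n^{-1}(\pi_j/n)$ and $\delta_j:=\xi_j-F_n^{-1}(\theta_j)$. The vector $\delta$ is exchangeable, $\|a\|=1$, and $a\cdot\one=0$, so
\[
  \Expect(a\cdot\delta)^2=\Expect\delta_1^2-\Expect\delta_1\delta_2\le2\Expect\delta_1^2.
\]
We have $\pi_1/n-\theta_1\to0$ in probability, and $F_n^{-1}(t_n)\to F^{-1}(t)$ whenever $t_n\to t$ and $F^{-1}$ is continuous at $t$. So $\delta_1\to0$ in probability. The bound on the fourth moments gives $\Expect\delta_1^2\to0$, which reduces this case to the IID one.
\end{proof}

Truncating the series in the same way shows that the law of $T_F$ is weakly continuous in $F$ on the set of distributions with mean zero and variance at most $1$.

\subsection*{The upper bound}

Let $c>c^*(\epsilon-)$ and choose $\epsilon'<\epsilon$ with $c>c^*(\epsilon')$. The law of $R$ does not depend on $w$, so it suffices to prove $\Prob(R>c)\to0$ for Gaussian noise. Suppose this is false.

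Each $r_i/\sqrt{m_i}$ has distribution $\Phi$, so $\Prob(S_1\le\ln n)\to1$. By Corollary~\ref{cor:consistent}, $S_k\to\kappa_k(\Phi)$ in probability for each visible $k$. A diagonal argument gives, along a subsequence, outcomes that have $R>c$ and satisfy the conditions of Lemma~\ref{lem:plausible}. For each of them choose a plausible bag with $Q(\beta)>c$, centre it, and let $F_n$ be its empirical distribution. Then $\kappa_k(F_n)\to\kappa_k(\Phi)$ for all visible $k$.

Let $\eta$ and $\tilde\eta$ be independent with distribution $F_n$. The odd cumulants of $\eta-\tilde\eta$ vanish, and its even cumulants are $2\kappa_k(F_n)$. So for even $k\le2l$ its $k$th moment converges to that of $N(0,2)$. By Jensen's inequality, $\mu_k(F_n)\le\Expect(\eta-\tilde\eta)^k$ is bounded for these $k$. Pass to a subsequence along which $F_n$ converges weakly to some $F$.

If $l<\infty$, the moments of order less than $2l$ converge and $\mu_{2l}(F)\le\liminf\mu_{2l}(F_n)$. Since $\kappa_{2l}$ is $\mu_{2l}$ plus a polynomial in lower moments, $F\in\mathcal F$. If $l=\infty$, the difference of two independent variables with distribution $F$ has the moments of $N(0,2)$, and so it has that distribution. By Cram\'er's theorem \cite{Cramer}, independent variables with a Gaussian sum are Gaussian. Thus $F=\Phi\in\mathcal F$.

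Lemma~\ref{lem:limit} applies, by (A3) if $l=1$ and by the bound on fourth moments otherwise. Since $\Prob_\beta(|T|>c)>\epsilon-\rho$, we obtain $\Prob(|T_F|\ge c)\ge\epsilon>\epsilon'$. Hence $c^*(\epsilon')\ge c$, a contradiction. This proves Theorem~\ref{thm:main}(a).

\subsection*{Noise that looks Gaussian}

Call a distribution \emph{regular} if it is concentrated on an interval $[-A,A]$, $A>0$, and dominates a positive multiple of Lebesgue measure on this interval. The \emph{$\tau$-smoothing} of the distribution of $\eta$, where $\tau\in(0,1)$, is the distribution of $\sqrt{1-\tau}\,\eta+\sqrt\tau Z$, with $Z\sim\Phi$ independent of $\eta$. For a distribution $F$, let $\mathrm{KL}(F)$ be the Kullback--Leibler divergence of the law of $r$ under IID noise $F$ from its law under IID noise $\Phi$.

The next lemma is an entropic central limit theorem in growing dimension; cf.\ Bubeck and Ganguly \cite{BG}. Its proof combines Barbour's cumulant expansion \cite{Barbour} with the use of Stein kernels for bounding Fisher information after Gaussian smoothing, due to Ledoux, Nourdin, and Peccati \cite{LNP} and, for higher orders, to Fathi \cite{Fathi}.

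\begin{lemma}\label{lem:KL}
Let $H$ be a regular distribution with mean $0$ and variance $1$, let $F$ be its $\tau$-smoothing, and let $k\ge4$ be even. For every design,
\[
  \mathrm{KL}(F)\le C\Bigl(\Delta_k+\sum_{j=3}^{k-1}\kappa_j(H)^2\Delta_j\Bigr),
\]
where $C$ depends only on $H$, $\tau$, and $k$.
\end{lemma}

\begin{proof}
Let $\eta\sim H$ and $\kappa_j:=\kappa_j(H)$. There is a bounded function $\chi$ such that, for all smooth $h$,
\begin{equation}\label{eq:Stein}
  \Expect\bigl(\eta h(\eta)-h'(\eta)\bigr)
  =\sum_{j=3}^{k-1}\frac{\kappa_j}{(j-1)!}\Expect h^{(j-1)}(\eta)
  +\Expect\bigl(\chi(\eta)h^{(k-1)}(\eta)\bigr).
\end{equation}
Indeed, compare the coefficients of the powers of $t$ in
\[
  \Expect\eta e^{t\eta}=\Expect e^{t\eta}\sum_{j\ge2}\kappa_j\frac{t^{j-1}}{(j-1)!}.
\]
This shows that the left-hand side of \eqref{eq:Stein} minus the sum vanishes for polynomials $h$ of degree at most $k-2$. By Taylor's formula with integral remainder, for a general $h$ this difference is the integral of $h^{(k-1)}$ over $[-A,A]$ against a fixed bounded function. Regularity allows us to write that integral as the last term of \eqref{eq:Stein}.

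Write $M=V'V$, where $V$ has $d$ orthonormal rows and columns $v_1,\ldots,v_{n-1}$. Then $v_i\cdot v_j=M_{ij}$ and $\sum_iv_iv_i'=I$. We have $r=V'W$, where
\[
  W:=W_0+\sqrt\tau\,\zeta,\qquad W_0:=\lambda\sum_i\eta_iv_i,\qquad\lambda:=\sqrt{1-\tau},
\]
and $\eta_i\sim H$ and $\zeta\sim N(0,I_d)$ are independent. Let $G:\R^d\to\R^d$ be smooth with compact support and put $\bar G(x):=\Expect G(x+\sqrt\tau\zeta)$. Gaussian integration by parts gives
\[
  \Lambda(G):=\Expect\bigl(W\cdot G(W)-\dive G(W)\bigr)
  =\Expect\bigl(W_0\cdot\bar G(W_0)-\lambda^2\dive\bar G(W_0)\bigr).
\]
Apply \eqref{eq:Stein} to $\lambda v_i\cdot\bar G(W_0)$ as a function of $\eta_i$ and sum over $i$:
\begin{multline*}
  \Lambda(G)=\sum_{j=3}^{k-1}\frac{\lambda^j\kappa_j}{(j-1)!}
  \Expect\Bigl\langle\sum_iv_i^{\otimes j},\nabla^{j-1}\bar G(W_0)\Bigr\rangle\\
  +\lambda^k\Expect\Bigl\langle\sum_i\chi(\eta_i)v_i^{\otimes k},\nabla^{k-1}\bar G(W_0)\Bigr\rangle.
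\end{multline*}
In the Euclidean norm on tensors, $\|\sum_iv_i^{\otimes j}\|^2=\Delta_j$. Since $k$ is even,
\[
  \Bigl\|\sum_i\chi(\eta_i)v_i^{\otimes k}\Bigr\|^2
  =\sum_{i,j}\chi(\eta_i)\chi(\eta_j)M_{ij}^k\le\Delta_k\sup\chi^2.
\]
Parseval's identity for the Hermite expansion of $G(x+\sqrt\tau\,\cdot\,)$ reads
\[
  \sum_{j\ge0}\frac{\tau^j}{j!}\|\nabla^j\bar G(x)\|^2=\Expect\|G(x+\sqrt\tau\zeta)\|^2,
\]
and so $\Expect\|\nabla^j\bar G(W_0)\|^2\le j!\,\tau^{-j}\Expect\|G(W)\|^2$. The Cauchy--Schwarz inequality now gives $\Lambda(G)^2\le K\Expect\|G(W)\|^2$, where $K$ is the bound in the statement with a suitable $C$.

Let $f$ be the density of $W$ with respect to $N(0,I_d)$; it is smooth and positive. Integration by parts gives $\Lambda(G)=\Expect(G(W)\cdot\nabla\ln f(W))$. Taking for $G$ the products of $\nabla\ln f$ with smooth cut-off functions increasing to $1$, we obtain $\Expect\|\nabla\ln f(W)\|^2\le K$. The proof is completed by Gross's inequality \cite{Gross}, $\Expect\ln f(W)\le\frac12\Expect\|\nabla\ln f(W)\|^2$.
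\end{proof}

A procedure may use $\hat w$ as well as $r$. The usual flat prior argument shows that this does not help.

\begin{lemma}\label{lem:transfer}
Let $\mathrm{KL}(F)=O(1)$, and let the statistics $\varphi_n(Y)\in[0,1]$ satisfy $\sup_w\Expect_{w,\Phi}\varphi_n\to0$. Then $\inf_w\Expect_{w,F}\varphi_n\to0$.
\end{lemma}

\begin{proof}
Draw $w$ from $N(0,tI)$ independently of the noise. We have $Y=X\hat w+r$, and both $\hat w-w$ and $r$ depend only on the noise. The total variation distance between $N(0,tI)$ and any fixed shift of it tends to $0$ as $t\to\infty$. By dominated convergence we can choose $t=t_n$ so that $\Expect\varphi_n(Y)$ is within $1/n$ of $\Expect\varphi_n(Xw+r)$ for both distributions of the noise.

Denote the latter expectation by $e_F$ or $e_\Phi$, according to the noise. Then $e_\Phi\to0$. The numbers $e_F$ and $e_\Phi$ are the rejection probabilities of a randomized test based on $r$. So the data processing inequality gives $e_F\ln(1/e_\Phi)\le\mathrm{KL}(F)+\ln2$, whence $e_F\to0$.
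\end{proof}

Two more facts are needed; they are proved in Appendix~\ref{app:lemmas}. In both, $l$ is any positive integer.

\begin{lemma}\label{lem:approx}
Let $F$ have infinite support and a finite moment of order $2l$, and let $u\ge\kappa_{2l}(F)$. Then $F$ is a weak limit of regular distributions $H$ such that $\kappa_j(H)=\kappa_j(F)$ for $j<2l$, $\kappa_{2l}(H)=u$, and $\kappa_{2l+1}(H)=0$.
\end{lemma}

\begin{lemma}\label{lem:strict}
If $\alpha_1\ne0$, there is a distribution $F$ that has the same first $2l$ moments as $\Phi$ and satisfies $\Prob(|T_F|>c)>\epsilon$ for some $c>z_{\epsilon/2}$.
\end{lemma}

\subsection*{The lower bound}

Suppose that a valid predictor attains some $c<c^*(\epsilon)$. If $l=\infty$, then $c<z_{\epsilon/2}$, and validity fails already for Gaussian noise. So let $l<\infty$, and choose $F\in\mathcal F$ with
\begin{equation}\label{eq:bad}
  \Prob(|T_F|>c)>\epsilon.
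\end{equation}
By the continuity of $T_F$ in $F$, this inequality survives the following three changes if they are small enough.

First, replace $F$ by a smoothing. The result belongs to $\mathcal F$ and has infinite support. Second, replace it by a regular $H$ given by Lemma~\ref{lem:approx} with $u:=\kappa_{2l}(\Phi)$. Then $H$ has mean $0$ and variance $1$, and for $3\le j\le2l+1$ its cumulant $\kappa_j(H)$ is zero unless $j$ is invisible. Third, replace $H$ by a smoothing, which we again denote by $F$.

Lemma~\ref{lem:KL} with $k:=2l+2$ gives $\mathrm{KL}(F)=O(1)$. Let $\varphi_n(Y)$ be the conditional probability, given $Y$, that $\Gamma\not\subseteq J(c)$. By Lemma~\ref{lem:transfer}, there are vectors $w_n$ for which $\Prob_{w_n,F}(\Gamma\not\subseteq J(c))\to0$. By Lemma~\ref{lem:limit} and \eqref{eq:bad},
\[
  \limsup\Prob_{w_n,F}(y_n\in\Gamma)
  \le\limsup\Prob_F(|T|\le c)
  \le\Prob(|T_F|\le c)<1-\epsilon.
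\]
This contradicts validity and proves Theorem~\ref{thm:main}(b). Part (c) follows from $T_\Phi\sim\Phi$ and Lemma~\ref{lem:strict}.

\subsection*{Proof of Corollary~\ref{cor:threshold}}

It suffices to consider subsequences along which (A2) holds. If $d=n^{1-o(1)}$, then $\mmin=n^{-o(1)}$ and $L=n^{o(1)}$. By \eqref{eq:sandwich} all even numbers are visible, and Theorem~\ref{thm:main}(a) applies.

Otherwise, along a subsequence, $\mmax\le n^{-\delta}$ for some $\delta>0$. By \eqref{eq:sandwich}, $\Delta_{2l+2}\to0$ for some $l$. Since $g_n=O(1)$, we have $\alpha_1\ne0$. Run the proof of the lower bound starting from the $F$ and $c$ of Lemma~\ref{lem:strict}. Now $\kappa_j(H)=0$ for all $3\le j\le2l+1$, so instead of (A1) that proof needs only $\Delta_{2l+2}=O(1)$. It does not use (A3). Hence this $c>z_{\epsilon/2}$ is not attained.

\subsection*{Proof of Theorem~\ref{thm:test}}

By \eqref{eq:sandwich}, the condition of the theorem is equivalent to $\Delta_k\to\infty$ for all even $k$. Suppose it holds. For Gaussian noise the joint law of the ratios $S_k/S_2^{k/2}$ does not depend on $w$ or $\sigma$. By Corollary~\ref{cor:consistent}, they tend to $0$ in probability for even $k\ge4$. Reject normality if $|S_k|/S_2^{k/2}>1/K_n$ for some even $k\in[4,K_n]$, where $K_n\to\infty$ so slowly that the probability of a false rejection tends to $0$.

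A non-degenerate non-Gaussian distribution with finite moments has a non-zero even cumulant of order at least $4$. Otherwise its symmetrization would be Gaussian, contrary to Cram\'er's theorem. So the power tends to $1$ by Corollary~\ref{cor:consistent}.

Conversely, let $\Delta_{2l+2}$ be bounded along a subsequence for some $l\ge1$. Lemma~\ref{lem:approx} gives a regular $H$ with the same first $2l+1$ moments as $\Phi$. Its smoothing $F$ has all moments finite and is not Gaussian, since $H$ is not. By Lemmas~\ref{lem:KL} and~\ref{lem:transfer}, no test is consistent against $F$.

\section{Conclusion}

We have found the smallest window around the least squares prediction that a valid interval can stay within when the noise is Gaussian. Other criteria, such as expected length, lead to other extremal problems, which we have not solved. We have also left open the critical case where some $\Delta_k$ diverges slowly, and the optimal width when the true noise is not Gaussian.

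CLS shows what is attainable, but its definition involves a search over all bags, and we do not claim that it is practical. It would be useful to have a fast version with explicit finite-sample bounds on its width.

\appendix
\section{Computations for the examples}
\label{app:examples}

\subsection*{Gaussian attributes}

Here $M$ projects onto a uniformly distributed $d$-dimensional subspace of $\one^\perp$, which has dimension $n-2$. Put $m:=d/(n-2)$. For a fixed unit vector $u\in\one^\perp$ and $t\in(0,1)$,
\[
  \Prob\bigl(\bigl|\|Mu\|^2/m-1\bigr|>t\bigr)\le2e^{-dt^2/12}
\]
(see \cite{DG}, Lemma~2.2). Apply this to the normalized projections onto $\one^\perp$ of the basis vectors and of their pairwise sums and differences. By polarization and the Borel--Cantelli lemma, almost surely $m_i=m(1+o(1))$ and $M_{ij}=O(\sqrt{d\ln n}/n)$, uniformly in $i\ne j$. In particular, $L\sim\ln n$. Since $\sum_{i,j}M_{ij}^2=d$, for $k\ge3$ we get
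\[
  \Delta_k=(1+o(1))\frac{d^k}{n^{k-1}}+O\Bigl(d\bigl(d\ln n/n^2\bigr)^{k/2-1}\Bigr).
\]
The main term is $n^{1-k(1-\gamma)+o(1)}$. For $k\ge4$ and $\gamma<1$ the remainder tends to $0$. For $k=3$ its order is at most $\sqrt{\ln n}$ times the square root of the main term. This gives the thresholds $\gamma=1-1/k$. The last row of the table follows from Corollary~\ref{cor:threshold}.

\subsection*{The first three steps}

Let $\eta\sim F\in\mathcal F$. For $l=1$, Chebyshev's bound $\Prob(\eta^2\ge y)\le1/y$ is attained for $y\ge1$. For $l=2$, the variable $\eta^2$ has mean $1$ and variance at most $2$. Cantelli's bound $\Prob(\eta^2\ge1+t)\le2/(2+t^2)$ is attained, for $t\ge2$, by a symmetric $\eta$ with $\eta^2\in\{1-2/t,1+t\}$.

For $l=3$ and $y>5$ put $y_1:=3-6/(y-3)$. Then
\[
  \Prob(\eta^2\ge y)\le\frac{\Expect\eta^2(\eta^2-y_1)^2}{y(y-y_1)^2}\le\frac{6}{y\,(6+(y-3)^2)}.
\]
The right-hand side equals $0.05$ at $y\approx6.52$. For $y$ near this value, equality holds for a symmetric $\eta$ with $\eta^2\in\{0,y_1,y\}$; the three probabilities are approximately $0.43$, $0.52$, and $0.05$. All three bounds are continuous and strictly decreasing, so $c^*(\epsilon-)=c^*(\epsilon)$ for the explicit values in the table.

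\section{Proofs of Lemmas~\ref{lem:approx} and~\ref{lem:strict}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\mathcal M\subseteq\R^{2l+1}$ be the set of vectors of the first $2l+1$ moments of regular distributions. It is convex. Suppose that a distribution $G$ and a vector $\mu\in\R^{2l+1}$ satisfy
\begin{equation}\label{eq:deficit}
  \mu_j=\mu_j(G)\ \text{ for $j<2l$},\qquad\mu_{2l}\ge\mu_{2l}(G).
\end{equation}
We claim that there are regular distributions that converge weakly to $G$ and whose moment vectors converge to $\mu$.

Move the mass of $G$ outside a large interval to $0$. The moments of order less than $2l$ change little, and the last two fall short of their targets by some $\delta\ge0$ and $\delta'\in\R$. Add mass $\delta/(2t^{2l})$ at each of $\pm t$ and mass $|\delta'|/t^{2l+1}$ at $t\operatorname{sign}\delta'$, and renormalize. As $t\to\infty$, this corrects the last two moments and has a vanishing effect on the others and on the distribution. Mixing in a small amount of a uniform distribution proves the claim.

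The cumulants required in the lemma correspond to a moment vector $\mu^*$ that satisfies \eqref{eq:deficit} with $G=F$. The vector of the first $2l$ moments of $F$ is interior to the convex set of all such vectors. Otherwise a supporting hyperplane would give a non-zero non-negative polynomial with zero $F$-integral, and the support of $F$ would be finite. By the claim, a neighbourhood of $\mu^*$ lies in the closure of $\mathcal M$. By convexity, $\mu^*$ is interior to $\mathcal M$.

Take regular $F'\to F$ with moment vectors $\mu'\to\mu^*$. If $\mu'\ne\mu^*$, put $\theta:=\|\mu^*-\mu'\|^{1/2}$. Eventually $\mu^*+(1-\theta)(\mu^*-\mu')/\theta$ is the moment vector of a regular distribution $G'$. The mixture $H:=(1-\theta)F'+\theta G'$ is regular, has moment vector $\mu^*$, and converges weakly to $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Let $h$ be the indicator function of $\{|x|>z_{\epsilon/2}\}$. Let $\psi$ be bounded and orthogonal in $L^2(\Phi)$ to the polynomials of degree at most $2l$. For small $|\theta|$, the distribution $F_\theta$ with density $1+\theta\psi$ with respect to $\Phi$ has the required moments.

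Let $T^{(j)}$ be obtained from $T_{F_\theta}$ by giving $\eta_1,\ldots,\eta_j$ the distribution $\Phi$. Since $T^{(j)}$ converges in law to $\Phi$, telescoping gives
\[
  \Expect h(T_{F_\theta})-\epsilon=\theta\sum_{j\ge1}\Expect\bigl(\psi(\eta_j)h(T^{(j)})\bigr).
\]
For $j\ge2$, averaging over $\eta_1$ replaces $h$ by a function with a bounded second derivative, because $\alpha_1\ne0$. As $\psi$ is orthogonal to linear functions, the $j$th term is $O(\alpha_j^2)$ uniformly in $\theta$. So we can let $\theta\to0$ in the sum term by term.

In the limit, $\eta_j$ and $T^{(j)}$ are jointly Gaussian with correlation $\alpha_j$. Hence the sum tends to
\[
  \sum_{k>2l}\psi_kh_k\sum_{j\ge1}\alpha_j^k,
\]
where $\psi_k$ and $h_k$ are the coefficients of $\psi$ and $h$ in the orthonormal Hermite basis. The function $h$ is even and is not a polynomial, so $h_k\ne0$ for some even $k>2l$, and $\sum_j\alpha_j^k>0$ for this $k$. The limit is therefore a non-zero continuous linear functional of $\psi$ on the orthogonal complement of the polynomials of degree at most $2l$.

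Bounded functions are dense in this complement, since it has finite codimension. So we can choose $\psi$ that makes the limit positive. Then $\Prob(|T_{F_\theta}|>z_{\epsilon/2})>\epsilon$ for small $\theta>0$, and the inequality persists when $z_{\epsilon/2}$ is slightly increased.
\end{proof}

\end{document}
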